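# Identifying the effect of intervention in continuous variables by residualization: a complete criterion for nonseparable models with hidden confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Residualization replaces each variable by the part of it that its parents do not explain. It describes a causal system exactly when each variable is an increasing function of one error and an arbitrary function of its parents. Hidden confounders may make the errors dependent. Identification in these nonseparable models has been understood only for particular graphs. We give a criterion for all acyclic directed mixed graphs that can be checked in polynomial time. When it holds, the causal effect and all individual counterfactual outcomes are identified under a generic condition on the mechanisms, for every positive error density. When it fails, the models in which even the average causal effect is unidentified are dense. The criterion accepts every effect identified by the do-calculus, and many others. For the accepted effects we obtain a consistent estimator that does not depend on a particular learning algorithm.

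## 1 Introduction

A causal effect is the distribution of an outcome after an intervention [Pearl 1995]. With unobserved confounders, the observational distribution may not determine it. If nothing is assumed about the mechanisms, it is determined exactly when the causal graph contains no hedge [Tian and Pearl 2002; Shpitser and Pearl 2006]. This condition is restrictive: it fails even for an instrumental variable.

[Kitazawa 2022] proposed to estimate effects of continuous interventions on general graphs by repeated residualization, with no functional form and with any learning algorithm. The residuals there are differences from conditional means. The proof treats mean independence as independence, and the estimator is not consistent in general (Section 4). However, the idea survives if a residual may be any increasing transformation of a variable that depends on its parents, such as a conditional rank. This leads to our question: on which graphs do such residuals determine the causal effect?

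Models of this kind are called nonseparable or rank preserving [Matzkin 2003]. For an instrument that is independent of the outcome error, identification rests on completeness conditions [Chernozhukov and Hansen 2005]. Such conditions cannot be tested, because the distributions that violate them are dense [Canay, Santos and Shaikh 2013]. For triangular systems, where the instrument is jointly independent of the treatment and outcome errors, identification is possible without completeness [Imbens and Newey 2009; Torgovitsky 2015; D'Haultfœuille and Février 2015]. [Nasr-Esfahany, Alizadeh and Shah 2023] treat three specific causal structures. Results for general graphs concern narrower models. For linear equations there is the half-trek criterion [Foygel, Draisma and Drton 2012], and a complete criterion under generic non-Gaussian errors [Tramontano, Drton and Etesami 2024]. For additive Gaussian errors there are results that use experimental data [Elahi, Ghasemi and Kocaoglu 2024].

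In this paper we find the obstruction for nonseparable models on arbitrary graphs, which we call a *bush*. Every identification problem behaves like one of the two classical cases. Without an obstructing bush, a relevance condition identifies the effect, as in a triangular system. With one, identification can be destroyed by an arbitrarily small perturbation of any model.

Section 2 defines the models. Section 3 states the Main Theorem and the algorithms. Section 4 gives examples and discusses the limits of the result, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notation and Definitions

The observed variables $\mathbf V=(V_1,\dots,V_n)$ are real valued, and $\mathbf v$ denotes a value of $\mathbf V$. We identify $V_i$ with the vertex $i$ of an acyclic directed mixed graph $G$, numbered so that parents precede children. We write $Pa(i)$ for the parents of $i$ and $An(i)$ for its ancestors, **including $i$**.

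A set of vertices is *connected* if any two of its vertices are joined by a bidirected path inside it. The *C-components* of a set are its maximal connected subsets. Two sets are *unlinked* if they are disjoint and no bidirected edge joins them. A random vector $\varepsilon$ is *Markov* if $\varepsilon_A$ and $\varepsilon_{A'}$ are independent for all unlinked $A,A'$ [Richardson 2003]. The errors of a semi-Markovian model have this property.

**Definition 1 (Model).** A *residual map* is a $C^\infty$ map $r:\mathbb R^n\to\mathbb R^n$ such that $r_i$ depends only on $(v_i,\mathbf v_{Pa(i)})$, $\partial_i r_i>0$, and $v_i\mapsto r_i(\mathbf v)$ is onto $\mathbb R$. An *error law* $\mu$ is a Markov distribution with a positive density. A *model* is a pair $(r,\mu)$. Its observational distribution is that of $\mathbf V=r^{-1}(\varepsilon)$ with $\varepsilon\sim\mu$.

Thus $V_i=f_i(\mathbf V_{Pa(i)},\varepsilon_i)$ with $f_i$ increasing in $\varepsilon_i$. Additive, location-scale and post-nonlinear equations are special cases. We say that models converge if the residual maps and all their derivatives converge locally uniformly, and the error laws converge in total variation.

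Let $\mathbf X$ (treatments) and $\mathbf Y$ (outcomes) be disjoint sets of variables. Given $\mathbf v$ and $\mathbf x$, let $\mathbf v'$ be the unique solution of

$$\mathbf v'_{\mathbf X}=\mathbf x,\qquad r_i(\mathbf v')=r_i(\mathbf v)\quad(i\notin\mathbf X).\tag{1}$$

The *counterfactual outcome* of the individual $\mathbf v$ is $\mathbf Y_{\mathbf x}(\mathbf v)=\mathbf v'_{\mathbf Y}$. The causal effect $P(\mathbf Y\mid do(\mathbf x))$ is the distribution of $\mathbf Y_{\mathbf x}(\mathbf V)$. Two models are *equivalent* if they have the same observational distribution. A quantity is *identifiable at* a model if it takes the same value in all equivalent models.

A parent $j$ of $i$ is *transparent* if $Pa(j)\subseteq Pa(i)$. In that case $\varepsilon_j$ can be computed from the parents of $i$. Let $Tr(i)$ be the set of transparent parents, and put

$$\Gamma(i,k)=\{j\in Pa(i):\ j=k,\ \text{ or }\ j\notin Tr(i)\text{ and }k\in An(j)\}.$$

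Let $J(\mathbf v)=(Dr(\mathbf v))^{-1}$, so that $J_{jk}=\partial V_j/\partial\varepsilon_k$.

**Definition 2 (Regularity).** A residual map is *regular* if the following holds for all $i$ and $k$. For a dense set of values $\mathbf v_{Pa(i)}$, the functions $J_{jk}$, $j\in\Gamma(i,k)$, are linearly independent as functions of the remaining coordinates. A model is regular if its residual map is.

Regularity does not involve the error law. For $Z\to X\to Y$ it is instrument relevance: for a dense set of $x$, the derivative $\partial X/\partial Z$ at $X=x$ is nonzero for some $z$.

## 3 Main Theorem

### 3.1 Graph structure that obstructs residualization

For a set $S$ containing $i$, define

$$\pi_i(S)=\{i\}\ \cup\ \big(Tr(i)\cap S\big)\ \cup\bigcup_{j\in Pa(i),\ An(j)\subseteq S}An(j).$$

Then $\pi_i(S)\subseteq S$, and $\pi_i$ is monotone in $S$.

**Definition 3 (Bush).** A *bush* at $i$ is a connected set $S\ni i$ with $\pi_i(S)=S$. A union of bushes at $i$ is a bush at $i$, so there is a largest one, $B(i)$. Let $D$ be the set of ancestors of $\mathbf Y$ in the graph obtained by deleting $\mathbf X$. We call $G$ *bush-free* for $(\mathbf X,\mathbf Y)$ if

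$$B(i)\cap\mathbf X=\emptyset\qquad\text{for every } i\in D.$$

Every vertex of a bush has a directed path to $i$ inside the bush. So a bush at $i\in D$ that meets $\mathbf X$ gives a hedge rooted at $i$. By the hedge criterion [Shpitser and Pearl 2006], $G$ is bush-free whenever the do-calculus identifies $P(\mathbf Y\mid do(\mathbf x))$.

### 3.2 Main theorem

**Theorem 1.** Let $G$ be any acyclic directed mixed graph.

**(a)** Suppose that $G$ is bush-free for $(\mathbf X,\mathbf Y)$. Then the map $(\mathbf x,\mathbf v)\mapsto\mathbf Y_{\mathbf x}(\mathbf v)$ is identifiable at every regular model. Consequently, so are $P(\mathbf Y\mid do(\mathbf x))$ and $P(\mathbf Y\mid do(\mathbf x),\mathbf Z)$, for any covariates $\mathbf Z$ that are not descendants of $\mathbf X$.

**(b)** Suppose that $G$ is not bush-free, and fix any $\mathbf x$. Then every neighbourhood of every model contains a regular model $M$ that has an equivalent regular model $\widetilde M$ with

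$$E_M[\mathbf Y\mid do(\mathbf x)]\neq E_{\widetilde M}[\mathbf Y\mid do(\mathbf x)].$$

Both expectations are finite. The model $M$ can be taken to have a real analytic residual map and a smooth error density.

In (a), the competing models need not be regular. Within the class of regular models, the theorem shows that the average effect, the interventional distribution and the individual counterfactuals are identifiable on exactly the same graphs.

Regularity is generic: any residual map becomes regular after almost every perturbation from a fixed finite-dimensional space (Lemma 1). For analytic mechanisms, the result can be stated without mentioning regularity.

**Corollary 1.** Consider the models with real analytic residual maps. If $G$ is bush-free, then $P(\mathbf Y\mid do(\mathbf x))$ is identifiable on an open dense set of them. Otherwise it is identifiable on no nonempty open set of them.

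### 3.3 Algorithms

**Algorithm 1 (Graph checking phase).** For each $i\in D$:

1. Set $S\leftarrow\{1,\dots,n\}$.
2. Replace $S$ by the C-component of $\pi_i(S)$ that contains $i$, until $S$ no longer changes.
3. If $S$ meets $\mathbf X$, reject.

Accept if no $i$ leads to rejection.

By monotonicity, step 2 never removes a vertex of $B(i)$. The final set is a bush, so it equals $B(i)$. For each $i$ there are at most $n$ rounds of cost $O(n^2)$, so the total cost is $O(n^4)$.

Now let $\mathbf V^{(1)},\dots,\mathbf V^{(N)}$ be independent observations. Let $\mathcal R$ be a class of residual maps, for example a class of monotone neural networks. Write $\hat\mu^r$ for the empirical distribution of the residuals $r(\mathbf V^{(1)}),\dots,r(\mathbf V^{(N)})$, and put

$$\Delta_N(r)=\max_{A,A'\text{ unlinked}}d_{BL}\big(\hat\mu^r_{A\cup A'},\ \hat\mu^r_A\otimes\hat\mu^r_{A'}\big),$$

where $d_{BL}$ is the bounded Lipschitz distance. Minimizing the dependence of residuals is an established idea [Torgovitsky 2017; Tramontano, Drton and Etesami 2024].

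**Algorithm 2 (Fitting and estimating phases).**

1. With any learning algorithm, find $\hat r_N\in\mathcal R$ that makes $\Delta_N$ small.
2. For each observation, solve (1) with $\hat r_N$ to obtain $\hat{\mathbf Y}_{\mathbf x}(\mathbf V^{(k)})$.
3. Return the empirical distribution of these values, and their mean.

**Corollary 2.** Let $G$ be bush-free, let the true model be regular, and let $\mathcal R$ be compact. Suppose that $\Delta_N(\hat r_N)\to0$ almost surely. Then, almost surely, $\hat{\mathbf Y}_{\mathbf x}(\mathbf v)\to\mathbf Y_{\mathbf x}(\mathbf v)$ locally uniformly, and the returned distribution converges weakly to $P(\mathbf Y\mid do(\mathbf x))$. If the maps $\mathbf Y_{\mathbf x}$ arising from $\mathcal R$ have an integrable envelope, the returned mean converges to $E[\mathbf Y\mid do(\mathbf x)]$.

If $\mathcal R$ contains the true residual map, the hypothesis on $\Delta_N$ holds for any sequence that minimizes it up to $o(1)$.

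## 4 Examples and Discussion

**The two classical cases.** For $Z\to X\to Y$ with $X\leftrightarrow Y$, Algorithm 1 removes $Z$ and then $X$. Hence $B(Y)=\{Y\}$, and the effect is identified. This is the triangular system. If we add $Z\leftrightarrow X$, then $\{Z,X,Y\}$ is a bush. This is instrumental quantile regression, and Theorem 1(b) gives a density statement of the kind proved by [Canay, Santos and Shaikh 2013].

**One imperfect instrument for many treatments.** Suppose that $Z$ has no bidirected edge and is a parent of every treatment. Suppose also that no variable outside $\mathbf X$ is a child of both $Z$ and a treatment. For $i\notin\mathbf X$, no treatment is then a transparent parent of $i$, and no bush contains both a treatment and $Z$. So the joint effect of $\mathbf X$ on every outcome is identified at every regular model.

The number of treatments is arbitrary, and all variables other than $Z$ may be confounded with each other. The instrument may also affect the outcome through other observed variables.

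**Repeated pruning.** Take $A\to X\to Y$ and $Z\to W\to Y$, with $X\leftrightarrow Y\leftrightarrow W\leftrightarrow A$. At $Y$, the algorithm removes $Z,W,A,X$ in this order, and the effect of $X$ on $Y$ is identified. In the graph without $Z$, the set $\{A,X,W,Y\}$ is a bush. An instrument for $W$ thus decides whether the effect of $X$ can be identified.

**Mean residuals are not enough.** The simulation in [Kitazawa 2022] uses $Z\sim\mathcal U(0,1)$, $X=\sin Z+\varepsilon_X$ and $Y=XZ+\varepsilon_Y$. The residuals given $Z$ are $\varepsilon_X$ and $Z\varepsilon_X+\varepsilon_Y$. The population value of that paper's estimator is therefore $z\sin z+(x-\sin z)/2$, while the true effect is $xz$. The bias $(x-\sin z)(1/2-z)$ vanishes at $z=1/2$, which is the value plotted there.

**Limits of the result.** We assume a known graph, scalar monotone errors and continuous variables with full support. Discrete instruments are not covered. Theorem 1(b) allows all Markov error laws, and it does not exclude identification at particular models through completeness conditions. If $\mathbf Z$ contains descendants of $\mathbf X$, the criterion applied to $\mathbf Y\cup\mathbf Z$ is sufficient for the conditional effect, but we do not claim that it is necessary. Corollary 2 gives no rate of convergence.

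## 5 Conclusion

We have determined, for every acyclic directed mixed graph, whether residualization identifies the effect of a continuous intervention without a functional form and without completeness conditions. The only obstruction is a bush that contains a treatment. Without one, any consistent fit of the residuals within a compact class recovers the effect and the individual counterfactuals. With one, unidentified models lie arbitrarily close to every model.

## Appendix A. Proof of Theorem

We compare equivalent models $(r,\mu)$ and $(\tilde r,\tilde\mu)$ through the map between their errors, as [Tramontano, Drton and Etesami 2024] do in the linear case. Put $\Phi=\tilde r\circ r^{-1}$. If $\varepsilon\sim\mu$, then $\tilde\varepsilon=\Phi(\varepsilon)\sim\tilde\mu$. The component $\Phi_i$ depends only on $\varepsilon_{An(i)}$ and is an increasing bijection in $\varepsilon_i$.

Call a set $S$ *closed* if $\Phi_S$ depends only on $\varepsilon_S$. By triangularity, $\varepsilon_S$ and $\tilde\varepsilon_S$ then determine each other.

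Lemmas 2 and 3 show that Algorithm 1 preserves closedness, which gives (a). Lemmas 4–7 prepare (b). The idea for (b) is to let the error of $i$ depend on a rapidly oscillating function of the other errors in its bush. Integrating out any one of those errors almost removes the oscillation. We then adjust the error law so that it is removed exactly.

### A.1 Lemmas

For $L>0$, let $\mathcal Q_L$ be the space of vectors $q=(q_j(\mathbf v_{Pa(j)}))_j$ of $L$-periodic trigonometric polynomials of degree at most $n$ in each variable.

**Lemma 1.** For every residual map $r$, the residual map $r-q$ is regular for almost every $q\in\mathcal Q_L$.

*Proof.* The gradient of $q_j$ can be prescribed at any $p\le n$ points $\mathbf v^1,\dots,\mathbf v^p$ whose $Pa(j)$-projections are distinct modulo $L$. Indeed, for $l\in Pa(j)$ the function

$$\sin\tfrac{2\pi(v_l-v_l^a)}{L}\ \prod_{b\ne a}\ \sum_{l'\in Pa(j)}\Big(1-\cos\tfrac{2\pi(v_{l'}-v^b_{l'})}{L}\Big)$$

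has zero gradient at $\mathbf v^b$ for $b\neq a$. Its gradient at $\mathbf v^a$ is a positive multiple of the $l$-th unit vector.

For the map $r-q$, put $w_{jl}=-\partial_l(r_j-q_j)/\partial_jr_j$. Then

$$J_{kk}=1/\partial_kr_k,\qquad J_{jk}=\sum_{l\in Pa(j)}w_{jl}J_{lk}\quad(j\ne k).\tag{2}$$

So at a fixed point $\mathbf v$, the entries of $J$ are polynomials in $q$.

Fix $i,k$ with $\Gamma(i,k)=\{j_1<\dots<j_p\}$, and fix a rational $\mathbf v_{Pa(i)}$. Extend it to points $\mathbf v^1,\dots,\mathbf v^p$ that are pairwise distinct modulo $L$ in every other coordinate. There are countably many cases, so it suffices to show that $\det(J_{j_bk}(\mathbf v^a))_{a,b}$ is a nonzero polynomial in $q$.

For each $j$, the $Pa(j)$-projections of these points are all equal or all distinct. In both cases we can choose $q_j$ so that all $w_{jl}(\mathbf v^a)$ are positive. By (2), $J_{jk}(\mathbf v^a)>0$ whenever $k\in An(j)$.

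If $j_b\ne k$, then $j_b$ is not transparent, so its projections are distinct. We may therefore multiply the weights $w_{j_bl}(\mathbf v^a)$ by any positive factors depending on $a$. This turns column $b$ into any positive vector and leaves the earlier columns unchanged. The case $j_b=k$ can occur only for $b=1$. Choosing the columns in order, we can make them independent. ∎

The next lemma is the control function argument of [Imbens and Newey 2009; Torgovitsky 2015], applied to an arbitrary closed set.

**Lemma 2.** Every C-component $C$ of a closed set $S$ is closed.

*Proof.* We show by induction over $i\in C$ that $\{j\in C:j\le i\}$ is closed. Let $C'$ and $S'$ be the sets of vertices of $C$ and $S$ that precede $i$. Both are closed, the first by the induction hypothesis.

The sets $C'\cup\{i\}$ and $S'\setminus C'$ are unlinked, and both error laws are Markov. Hence the conditional distribution functions of $\varepsilon_i$ and of $\tilde\varepsilon_i$ given $\varepsilon_{S'}$ depend only on $\varepsilon_{C'}$. Call them $F(\cdot\mid\varepsilon_{C'})$ and $\tilde F(\cdot\mid\varepsilon_{C'})$. They are almost surely continuous and strictly increasing.

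Since $S$ is closed, $\tilde\varepsilon_i$ is an increasing function of $\varepsilon_i$ once $\varepsilon_{S'}$ is given. Therefore

$$\Phi_i(\varepsilon)=\tilde F^{-1}\big(F(\varepsilon_i\mid\varepsilon_{C'})\mid\varepsilon_{C'}\big)$$

almost everywhere. As $\Phi_i$ is continuous, it depends only on $\varepsilon_{C'\cup\{i\}}$. ∎

**Lemma 3.** If $r$ is regular, $S$ is closed and $i\in S$, then $\pi_i(S)$ is closed.

*Proof.* For $j\in Pa(i)\cup\{i\}$, put $y_j=r_j(\mathbf v)$ if $j\in Tr(i)\cup\{i\}$, and $y_j=v_j$ otherwise. The map $\mathbf v_{Pa(i)\cup\{i\}}\mapsto\mathbf y$ is a triangular diffeomorphism. So $\tilde r_i(\mathbf v)=h(\mathbf y)$ for a smooth function $h$.

Let $k\notin S$. The chain rule gives

$$0=\frac{\partial\Phi_i}{\partial\varepsilon_k}=\sum_{j\in\Gamma(i,k)}\partial_jh(\mathbf y)\,d_j\,J_{jk}(\mathbf v),$$

where $d_j=\partial_kr_k$ if $j=k\in Tr(i)$, and $d_j=1$ otherwise. Each $d_j$ is a positive function of $\mathbf v_{Pa(i)}$, and these $J_{jk}$ do not depend on $v_i$.

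Fix $\mathbf v_{Pa(i)\cup\{i\}}$ and vary the other coordinates. Regularity gives $\partial_jh=0$ for all $j\in\Gamma(i,k)$, first on a dense set and then everywhere. Letting $k$ range over the complement of $S$, we find that $h$ does not depend on $y_j$ in two cases:

- $j$ is transparent and $j\notin S$;
- $j$ is a parent that is not transparent, and $An(j)\not\subseteq S$.

Each remaining $y_j$ is a function of $\varepsilon_{\pi_i(S)}$. Hence $\Phi_i$ depends only on $\varepsilon_{\pi_i(S)}$.

For $j\in Tr(i)\cap S$, the same argument shows that $\Phi_j$ depends only on $\varepsilon_{\pi_j(S)}$. Moreover $\pi_j(S)\subseteq\pi_i(S)$, because $Pa(j)\subseteq Pa(i)$. Every other vertex of $\pi_i(S)$ has all its ancestors in $\pi_i(S)$. ∎

**Lemma 4.** The residual maps of the form

$$r_j(\mathbf v)=v_j-\sum_{l\in Pa(j)}v_l+g_j(v_j,\mathbf v_{Pa(j)}),\tag{3}$$

where the $g_j$ are trigonometric polynomials with a common period $L\in2\pi\mathbb N$, are dense.

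*Proof.* Given any residual map $r$, define $g_j$ by (3). Then $\partial_jg_j>-1$. Fix $R>0$. Take a bounded smooth function $\phi$ with $0\le\phi'\le1$ that is the identity on $[-R,R]$. Put

$$g_j^*=\chi_1(v_j)\,\chi_2(\mathbf v_{Pa(j)})\,g_j(\phi(v_j),\mathbf v_{Pa(j)}).$$

Here $\chi_1,\chi_2$ are smooth compactly supported cutoffs with values in $[0,1]$, equal to $1$ when all their arguments lie in $[-R,R]$.

The function $g_j$ is evaluated only on a compact set that does not depend on $\chi_1$. There it is bounded, and $\partial_jg_j\ge-1+c$ for some $c\in(0,1)$. So $\partial_jg_j^*\ge-1+c/2$ if $\sup|\chi_1'|$ is small enough. Also $g_j^*=g_j$ on $[-R,R]^n$.

Extend all $g_j^*$ periodically with a large period $L\in2\pi\mathbb N$, and take Fejér means. These converge with all derivatives and preserve the lower bound on $\partial_j$. ∎

**Lemma 5.** Let $\Theta(\mathbf u,\mathbf u')$ be real analytic on $\mathbb R^m\times\mathbb R^m$ and nonconstant in $\mathbf u'$ for every $\mathbf u$. For integrable $\psi$,

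$$\int e^{\sqrt{-1}\,\lambda\Theta(\mathbf u,\mathbf u')}\psi(\mathbf u')\,d\mathbf u'\to0\qquad(\lambda\to\infty),$$

uniformly for $\mathbf u$ in compact sets.

*Proof.* Fix $\mathbf u_0$. The open set where $\nabla_{\mathbf u'}\Theta(\mathbf u_0,\cdot)\ne0$ has full measure. So $\psi$ can be approximated in $L^1$ by a smooth $\psi_0$ with compact support in this set. For $\mathbf u$ near $\mathbf u_0$, the gradient stays away from zero on that support. Integration by parts bounds the integral against $\psi_0$ by $O(1/\lambda)$. A finite cover of the compact set finishes the proof. ∎

Let $\kappa$ be the convolution of $1_{[0,1]}$ with a smooth probability density supported in $[-\frac14,\frac14]$. For a mesh $\delta>0$ and $t\in\mathbb Z$, put $\kappa_t(e)=\delta^{-1}\kappa(e/\delta-t)$. These are probability densities, and $\sum_t\kappa_t=1/\delta$. On the interval $I_t=[(t+\frac14)\delta,(t+\frac34)\delta]$ we have $\kappa_t=1/\delta$, and all the others vanish.

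For $\mathbf t\in\mathbb Z^m$, call a function $g$ on $\mathbb R^m$ *$\mathbf t$-pure* if $\int g(\mathbf u)\kappa_{t_k}(u_k)\,du_k\equiv0$ for each $k$.

The next lemma is the main step of (b). Its proof uses a continuous version of the signed cube moves of design theory [Graver and Jurkat 1973].

**Lemma 6.** Let $m\ge1$, $L\in2\pi\mathbb N$ and $L/\delta\in\mathbb N$. Let $s(\mathbf u)=\sum_kc_ku_k+s_0(\mathbf u)$, where the $c_k$ are positive integers and $s_0$ is analytic and $L$-periodic in each variable. Put $\beta=2^{-m-3}$.

There are a smooth function $\alpha:\mathbb R\to[-1,1]$ and a constant $K\ge1$ with the following property. For each $\mathbf t\in\mathbb Z^m$ and $\sigma\in\{-\beta,\beta\}$, there is a smooth function $\rho=\rho_{\mathbf t,\sigma}$ with $\beta\le\rho\le K$ such that

$$\rho-1\quad\text{and}\quad\rho\,\alpha(s)-\sigma\quad\text{are }\mathbf t\text{-pure}.$$

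*Proof.* For $A\subseteq\{1,\dots,m\}$, let $\mathbf u^A$ be the point that agrees with $\mathbf u'$ on $A$ and with $\mathbf u$ elsewhere. Write $d\gamma=\prod_k\kappa_{t_k}(u_k')\,d\mathbf u'$.

*Step 1: a phase.* For a positive integer $\nu$, the function $\vartheta=\cos(\nu s)$ is $L$-periodic. We claim that $\nu$ can be chosen so that, for every $\mathbf u$, the functions $1$ and $\vartheta(\mathbf u^A)$, $A\neq\emptyset$, are linearly independent as functions of $\mathbf u'$.

Let $A,A'$ be nonempty. The functions $s(\mathbf u^A)$ and $s(\mathbf u^A)+s(\mathbf u^{A'})$ are unbounded in $\mathbf u'$. So is $s(\mathbf u^A)-s(\mathbf u^{A'})$ if $A\ne A'$. By Lemma 5, the Gram matrix of our functions under the uniform law on $[0,L]^m$ tends to $\mathrm{diag}(1,\frac12,\dots,\frac12)$ as $\nu\to\infty$. By periodicity, the convergence is uniform in $\mathbf u$. This proves the claim, and we fix such a $\nu$.

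*Step 2: equidistribution on cubes.* Let $\chi_0\ge0$ be smooth and $2\pi$-periodic with mean $1$, and put $\chi=\chi_0(\lambda\vartheta)$. For every family $\mathcal A$ of nonempty sets,

$$\int\prod_{A\in\mathcal A}\chi(\mathbf u^A)\,d\gamma\to1\qquad(\lambda\to\infty),\tag{4}$$

uniformly in $\mathbf u$ and $\mathbf t$.

To see this, approximate $\chi_0$ uniformly by trigonometric polynomials with mean $1$, and expand the product. Apart from the constant $1$, each term has a phase $\lambda\sum_Ak_A\vartheta(\mathbf u^A)$ with integers $k_A$ not all zero. Its integral tends to zero by Step 1 and Lemma 5. By periodicity, only a compact set of $\mathbf u$ and finitely many $\mathbf t$ need to be considered.

*Step 3: moving a function onto the support of $\chi$.* Put $Q(\mathbf u)=\int\prod_{A\ne\emptyset}\chi(\mathbf u^A)\,d\gamma$. By (4), $Q\to1$ uniformly. For bounded smooth $f$, define

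$$g(\mathbf u)=\int\sum_A(-1)^{|A|}\,\frac{f(\mathbf u^A)}{Q(\mathbf u^A)}\prod_{A'\ne A}\chi(\mathbf u^{A'})\,d\gamma,$$

where $A$ and $A'$ range over all subsets. Exchanging $u_k$ and $u_k'$ changes the sign of the integrand. Hence $g$ is $\mathbf t$-pure.

The term $A=\emptyset$ contributes $f(\mathbf u)$, and every other term contains the factor $\chi(\mathbf u)$. So $\Lambda f:=f-g$ equals $\chi\cdot Uf$, where

$$Uf(\mathbf u)=\sum_{A\ne\emptyset}(-1)^{|A|+1}\int\frac{f(\mathbf u^A)}{Q(\mathbf u^A)}\prod_{A'\ne\emptyset,A}\chi(\mathbf u^{A'})\,d\gamma.$$

By (4), $U1\to\sum_{A\ne\emptyset}(-1)^{|A|+1}=1$ uniformly. For large $\lambda$ we thus have $U1\ge\frac12$ and $\|Uf\|_\infty\le2^m\|f\|_\infty$, for all $\mathbf t$.

In summary, $\Lambda f-f$ is $\mathbf t$-pure, and $\Lambda f$ vanishes where $\chi$ does. If $\|f-1\|_\infty\le2^{-m-1}$, then $\Lambda f$ is nonnegative and bounded uniformly in $\mathbf t$.

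*Step 4: the weight.* Take two functions $\chi_0^+,\chi_0^-$ as in Step 2 with disjoint supports. Fix $\lambda$ large enough for both, and let $\Lambda^\pm$ be the resulting operators. Let $\alpha_0$ be smooth and $2\pi$-periodic, with $|\alpha_0|\le1$ and $\alpha_0=\pm1$ on the support of $\chi_0^\pm$. Put $a=\alpha(s):=\alpha_0(\lambda\cos\nu s)$ and

$$f^\pm=1-\beta\pm(\sigma-\beta a),\qquad\rho=\beta+\tfrac12\Lambda^+f^++\tfrac12\Lambda^-f^-.$$

Since $\|f^\pm-1\|_\infty\le3\beta<2^{-m-1}$, we have $\beta\le\rho\le K$ for a constant $K$. Also $a\,\Lambda^\pm f^\pm=\pm\Lambda^\pm f^\pm$. Modulo $\mathbf t$-pure functions, therefore,

$$\rho\equiv\beta+\tfrac12(f^++f^-)=1,\qquad\rho a\equiv\beta a+\tfrac12(f^+-f^-)=\sigma.\qquad∎$$

**Lemma 7.** Let $\mathbf T$ be a Markov vector in $\mathbb Z^n$, and let $W$ be connected. Suppose that, given $\mathbf T=\mathbf t$, the vector $\varepsilon$ has density

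$$\Big(\prod_{j\in W}k_{j,t_j}(e_j)+d_{\mathbf t_W}(\mathbf e_W)\Big)\prod_{j\notin W}k_{j,t_j}(e_j).$$

Here the $k_{j,t}$ are probability densities, and $d_{\mathbf t_W}$ integrates to zero in each single coordinate. Then $\varepsilon$ is Markov.

*Proof.* Let $A,A'$ be unlinked. If $W\not\subseteq A\cup A'$, the term $d$ disappears from the marginal on $A\cup A'$. Otherwise the connected set $W$ lies entirely in $A$ or entirely in $A'$. In either case, the conditional density of $(\varepsilon_A,\varepsilon_{A'})$ is a density of $\mathbf e_A$ determined by $\mathbf t_A$, times a density of $\mathbf e_{A'}$ determined by $\mathbf t_{A'}$. The claim follows because $\mathbf T_A$ and $\mathbf T_{A'}$ are independent. ∎

### A.2 Proofs of the theorem and the corollaries

**Proof of Theorem 1(a).** Let $(r,\mu)$ be regular, and let $(\tilde r,\tilde\mu)$ be equivalent to it. The set of all vertices is closed. By Lemmas 2 and 3, each round of Algorithm 1 preserves closedness. Hence $B(i)$ is closed for every $i\in D$.

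Let $\mathbf v'$ solve (1) for $r$. Then $r(\mathbf v')$ and $r(\mathbf v)$ agree outside $\mathbf X$. For $i\in D$ the set $B(i)$ avoids $\mathbf X$, so

$$\tilde r_i(\mathbf v')=\Phi_i(r(\mathbf v'))=\Phi_i(r(\mathbf v))=\tilde r_i(\mathbf v).$$

All parents of vertices in $D$ lie in $D\cup\mathbf X$. So these equations, together with $\mathbf v'_{\mathbf X}=\mathbf x$, determine $\mathbf v'_D$. The solutions of (1) for $r$ and $\tilde r$ therefore agree on $D\supseteq\mathbf Y$.

Finally, if $\mathbf Z$ contains no descendant of $\mathbf X$, the distribution of $(\mathbf Y,\mathbf Z)$ under $do(\mathbf x)$ is that of $(\mathbf Y_{\mathbf x}(\mathbf V),\mathbf Z)$. ∎

**Proof of Theorem 1(b).** Choose $i\in D$ such that $W=B(i)$ meets $\mathbf X$. Choose $Y\in\mathbf Y$ that can be reached from $i$ by a directed path avoiding $\mathbf X$, possibly of length zero. We start from an arbitrary model and make a sequence of arbitrarily small changes.

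*Step 1: the residual map.* Let $\Psi(\varepsilon)$ be the value of $Y$ under $do(\mathbf x)$ as a function of the errors. It does not depend on $\varepsilon_{\mathbf X}$.

By Lemma 4 we may assume that $r$ has the form (3). Subtracting $q\in\mathcal Q_L$ preserves this form. Fix $\mathbf v$ with $\mathbf v_{\mathbf X}=\mathbf x$. At $\varepsilon^*=(r-q)(\mathbf v)$, the derivative $\partial_i\Psi$ equals $J_{ii}(\mathbf v)$ times a sum of products of weights $w_{jl}(\mathbf v)$. The sum runs over the directed paths from $i$ to $Y$ that avoid $\mathbf X$. It is a nonzero polynomial in $q$, because all weights can be made positive.

By this and Lemma 1, we may assume that $r$ is regular, has the form (3), and satisfies $\partial_i\Psi(\varepsilon^*)\ne0$. Since $Dr$ is periodic with positive diagonal, $\Psi$ has bounded gradient.

Put $\mathbf u=\varepsilon_{W\setminus\{i\}}$ and

$$s=\sum_{j\in Tr(i)\cap W}\varepsilon_j+\sum_{j\in Pa(i),\ An(j)\subseteq W}V_j.$$

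This is an analytic function of $\mathbf V_{Pa(i)}$, and also an analytic function of $\mathbf u$. By (3), adding $L$ to $\varepsilon_k$ increases $V_j$ by $L$ times the number of directed paths from $k$ to $j$. Since $W=\pi_i(W)$, adding $L$ to any coordinate of $\mathbf u$ increases $s$ by a fixed positive integer multiple of $L$. So $s$ has the form required in Lemma 6.

*Step 2: a base error law.* Take a small mesh $\delta$ with $L/\delta\in\mathbb N$. Let $p$ be the distribution of $\mathbf T=\lfloor\varepsilon/\delta\rfloor$ under $\mu$, and put

$$\mu^0(\mathbf e)=\sum_{\mathbf t}p(\mathbf t)\prod_j\kappa_{t_j}(e_j).$$

The map $\mu\mapsto\mu^0$ is an $L^1$ contraction. As $\delta\to0$, it converges to the identity on continuous compactly supported functions. Hence $\mu^0$ is close to $\mu$ for small $\delta$.

We also take $\delta$ so small that $\partial_i\Psi$ has a constant nonzero sign on the support of $\prod_j\kappa_{t_j^*}$, where $\mathbf t^*=\lfloor\varepsilon^*/\delta\rfloor$. Let $e^*$ be the midpoint of $I_{t_i^*}$.

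Independent random changes of the individual coordinates of $\mathbf T$ preserve the Markov property. We make two such changes, and keep the names $p$ and $\mu^0$.

1. Replace each coordinate whose absolute value exceeds a large threshold by a fresh draw from a positive distribution on $\mathbb Z$ with finite first moment.
2. Replace each $T_j$ by $t_j^*$, independently with probability $\xi$.

For $\xi<1$, the distribution $p$ is positive and has finite first moments. Define the continuous function

$$H(e_i)=\int\partial_i\Psi(\mathbf e)\,\mu^0(\mathbf e)\,d\mathbf e_{-i}.$$

The number $H(e^*)$ is a polynomial in $\xi$ that is nonzero at $\xi=1$. So we can fix a small $\xi$ with $H(e^*)\ne0$.

*Step 3: two equivalent models.* Apply Lemma 6 to $s$. Write $a=\alpha(s)$ and $\rho=\rho_{\mathbf t_{W\setminus\{i\}},\sigma}(\mathbf u)$.

Choose a smooth function $\omega$, supported in a short interval about $e^*$ inside $I_{t_i^*}$, with $\int\omega=0$ and $-1/K\le\omega\le1$. We require $\omega=1$ on an open interval $I\ni e^*$ on which $H$ has a constant nonzero sign. For $\sigma=\pm\beta$, define

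$$\mu_\sigma(\mathbf e)=\sum_{\mathbf t}p(\mathbf t)\prod_j\kappa_{t_j}(e_j)\,\big[1+(\rho-1)\,\omega(e_i)\big].\tag{5}$$

The bracket is positive because $\beta\le\rho\le K$. Each $\kappa_t$ is constant on the support of $\omega$, and $\rho-1$ is pure. So the added term integrates to zero in each coordinate of $W$. By Lemma 7, $\mu_\sigma$ is an error law, and its density is smooth. Also $\|\mu_\sigma-\mu^0\|_1\le K\delta^{-1}\int|\omega|$, which is as small as we wish. Thus both models $M_\sigma=(r,\mu_\sigma)$ lie in the given neighbourhood.

Let $b$ be a smooth function that is positive and analytic on $I$ and zero elsewhere. For $|\eta|<1/\|b'\|_\infty$, define $\tilde r_i$ by

$$r_i=\tilde r_i+\eta\,a\,b(\tilde r_i),$$

and put $\tilde r_j=r_j$ for $j\ne i$. The map $\tau\mapsto\tau+\eta ab(\tau)$ is an increasing diffeomorphism that fixes every point outside $I$. Since $a$ is a smooth function of $\mathbf v_{Pa(i)}$, the map $\tilde r$ is a residual map. It does not depend on $\sigma$.

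At each fixed $\mathbf v$, the matrix $D\tilde r(\mathbf v)$ is analytic in $\eta$ and equals $Dr(\mathbf v)$ at $\eta=0$. The regularity of $r$ is witnessed by countably many nonzero determinants, as in Lemma 1. Hence $\tilde r$ is regular for all but countably many $\eta$.

Let $\tilde\mu_\sigma$ be the distribution of $\tilde r(\mathbf V)$ under $M_\sigma$. The density (5) is constant in $e_i$ on $I$, and $a$ is a function of $\mathbf u$. A change of variables in coordinate $i$ therefore gives $\tilde\mu_\sigma=\mu_\sigma\cdot(1+\eta ab'(e_i))$, which is positive. Since $\omega=1$ on $I$, this reads

$$\tilde\mu_\sigma(\mathbf e)=\sum_{\mathbf t}p(\mathbf t)\prod_j\kappa_{t_j}(e_j)\Big[1+\eta\sigma b'(e_i)+(\rho-1)\,\omega(e_i)+\eta(\rho a-\sigma)\,b'(e_i)\Big].\tag{6}$$

The first two terms replace $\kappa_{t_i}$ by the probability density $\kappa_{t_i}(1+\eta\sigma b')$. The last two integrate to zero in each coordinate of $W$, by Lemma 6 and $\int\omega=\int b'=0$. By Lemma 7, $\tilde\mu_\sigma$ is Markov. So $\widetilde M_\sigma=(\tilde r,\tilde\mu_\sigma)$ is a model equivalent to $M_\sigma$.

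*Step 4: the effects differ.* Let $\Psi_\eta$ be the analogue of $\Psi$ for $\tilde r$. The equation of $V_i$ under $\tilde r$ is its equation under $r$ with the error shifted by at most $|\eta|\,\|b\|_\infty$. So $\Psi_\eta\to\Psi$ uniformly as $\eta\to0$. Both functions grow at most linearly, so the expectations below are finite.

Neither function depends on $\varepsilon_{\mathbf X}$, and $W\setminus\{i\}$ contains a treatment. Integrating out the error of that treatment removes the terms containing $\rho$ from (5) and (6). Therefore

$$E_{M_\sigma}[Y\mid do(\mathbf x)]=\int\Psi\,d\mu^0,$$

$$E_{\widetilde M_\sigma}[Y\mid do(\mathbf x)]=\int\Psi_\eta\,d\mu^0+\eta\sigma\int\Psi_\eta\,b'(e_i)\,d\mu^0.$$

Since $\mu^0$ is constant in $e_i$ on $I$, integration by parts gives

$$\lim_{\eta\to0}\int\Psi_\eta\,b'(e_i)\,d\mu^0=-\int_Ib(e)H(e)\,de\ne0.$$

Fix a small $\eta\neq0$ for which $\tilde r$ is regular. The average effect under $\widetilde M_\sigma$ then depends on $\sigma$, while that under $M_\sigma$ does not. So the two effects differ for at least one $\sigma\in\{-\beta,\beta\}$. ∎

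**Proof of Corollary 1.** By Lemma 1, regular maps are dense among analytic residual maps. They are also open among them. Indeed, suppose that $r$ is regular. For each $(i,k)$ with $\Gamma(i,k)\neq\emptyset$, some determinant $\det(J_{jk}(\mathbf v^a))_{a,\,j\in\Gamma(i,k)}$ is nonzero, at points $\mathbf v^a$ that share their $Pa(i)$-coordinates. These finitely many determinants remain nonzero for nearby maps. For an analytic map, each is analytic in the shared coordinates, and hence nonzero on a dense set of them.

The two statements now follow from Theorem 1(a) and 1(b). ∎

**Proof of Corollary 2.** Work on the almost sure event on which $\Delta_N(\hat r_N)\to0$ and the empirical distribution of the observations converges weakly.

Any subsequence of $\hat r_N$ has a further subsequence that converges to some $\tilde r\in\mathcal R$. Along it, $\hat\mu^{\hat r_N}$ converges weakly to the distribution $\tilde\mu$ of $\tilde r(\mathbf V)$. This distribution has a positive density, and it is Markov because $\Delta_N(\hat r_N)\to0$. So $(\tilde r,\tilde\mu)$ is equivalent to the true model. By Theorem 1(a), it has the same counterfactual outcomes.

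Locally uniform convergence of increasing bijections to an increasing bijection implies locally uniform convergence of their inverses. Solving (1) one coordinate at a time thus gives $\hat{\mathbf Y}_{\mathbf x}\to\mathbf Y_{\mathbf x}$ locally uniformly along the subsequence. Since the first subsequence was arbitrary, the whole sequence converges.

Weak convergence of the returned distribution follows. Under the envelope condition, the strong law of large numbers controls the contribution from outside large compact sets. Hence the mean converges as well. ∎
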